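# From Oblivious Adversaries to I.I.D. Losses: The Hausdorff Dimension of Hard Tilts in Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding one linear function $v\cdot w$ to every loss of an online convex optimization problem gives a family of *tilted* problems. We ask which members of the family can be hard at once. For Lipschitz losses on a compact convex set in $\mathbb R^d$, we show that an adversary who sees neither the tilt nor the plays can do little more than i.i.d. losses can. We give a deterministic algorithm that uses one subgradient per round and needs no tuning. For every such adversary and every ball of tilts, a single i.i.d. problem dominates it: at every tilt in the ball and every horizon $T$, the algorithm's expected regret is at most the largest optimal regret of that problem up to time $T$, apart from an additive constant and a factor polylogarithmic in $T$. Consequently, for $0<\gamma\le 1/2$, the tilts with regret exponent at least $\gamma$ have Hausdorff dimension at most $d-2\gamma$. If the domain has an interior, no algorithm improves on this, even with full information. On such domains, a bounded set of tilts can be forced to have a common positive exponent if and only if its dimension is less than $d$.

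## 1 Reducing Adversarial Settings to Stochastic Settings

In online convex optimization (OCO) [1], a learner repeatedly picks a point $w_t$ in a convex set $W\subset\mathbb R^d$ and is charged a convex loss $\ell_t(w_t)$. For a *tilt* $v\in\mathbb R^d$, set $\ell_t^v(w)=\ell_t(w)+v\cdot w$. A learner run on the tilted losses has regret

$$R_T(v)=\sum_{t=1}^T\ell_t^v(w_t)-\min_{u\in W}\sum_{t=1}^T\ell_t^v(u).$$

Tilts describe learners who share data but have different linear costs. In quantile estimation, the tilt is the choice of quantile level.

Worst-case regret is of order $\sqrt T$ [2]. Polylogarithmic regret is possible under strong convexity [3], the Bernstein condition [4, 5], or, for suitable stochastic losses, curvature of the domain [8]. Cutkosky and Boahen [6] obtained it without hyperparameters for acutely convex stochastic losses, and their recentering method was later made black-box [7]. These results give sufficient conditions for a problem to be easy. They do not say how large the set of hard problems is, or whether an adversary can enlarge it.

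We answer both questions for families of tilts. Throughout, the adversary is *oblivious*: it fixes a possibly random sequence of uniformly Lipschitz losses without seeing the tilt or the plays. Some restriction is needed, since an adversary who knows $v$ can cancel it. The *exponent* of a sequence $r_T$ is $\limsup_T \log\max(1,r_T)/\log T$. For compact $W$ we prove:

- **Domination (Theorem 5).** For each adversary, one i.i.d. problem bounds the regret of our algorithm at all horizons and all tilts in a given ball, up to logarithmic factors. At a single tilt this would only restate the $\sqrt T$ bound. Its force is that the same problem serves for every tilt.
- **Dimension (Theorem 9).** For $0<\gamma\le1/2$, our expected regret has exponent at least $\gamma$ only on a set of tilts of Hausdorff dimension at most $d-2\gamma$.
- **Converse (Theorem 10, Corollary 11).** If $W$ has an interior, the largest exponent that can be forced throughout a nonempty bounded set of dimension $s$ lies between $\frac12(1-s/d)$ and $\frac12\min(1,d-s)$. Both ends are attained for every $s$. For $d=1$ this determines the exponent of every such set.

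Minimax duality equates the worst-case adversary with a stochastic process [9], but that process need not be i.i.d. The closest regret bounds come from perturbed-leader methods [10, 11, 12]. Their stability estimates imply logarithmic regret *averaged* over an exponentially distributed tilt, for a learner that stores all past losses and minimizes their sum. Our bounds hold at each tilt and use only subgradients at the played points.

In stochastic optimization, tilts have been used to define local complexity [13] and to find stationary points [14], and [15] constructs single problems that are hard at infinitely many horizons. In convex analysis, almost every tilt of a convex function is nondegenerate [16], and the counterpart of $d-2\gamma$ for Hölder exponents of convex functions is due to Buczolich and Seuret [17]. Our reduction brings such facts to bear on adversarial regret.

Section 2 explains the approach and Section 3 gives the algorithm. Section 4 proves domination, and Section 5 describes the hard sets. Section 6 gives examples, and Section 7 lists open problems.

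## 2 Overview of Approach

We begin with notation. The domain $W$ is compact and convex, contains $0$, and has diameter $B>0$. Norms are Euclidean, and $\dim$ is Hausdorff dimension. Each $\ell_t$ is convex and $L$-Lipschitz. The learner receives only $g_t=\nabla_t+v$, where $\nabla_t\in\partial\ell_t(w_t)$ and $\|\nabla_t\|\le L$.

The algorithm starts from an arbitrary guess $H_0>0$ of the gradient size, for example $H_0=1$. It is not told $L$, so we may enlarge $L$ and assume $H_0\le L$ and $\|v\|\le L$. We write $G=4L$ and $\kappa=G/H_0$. For a convex $\phi:\mathbb R^d\to\mathbb R$, define

$$\omega_\phi(v,\epsilon)=\max_{\|h\|\le\epsilon}\ \phi(v+h)+\phi(v-h)-2\phi(v).$$

If $-\phi(v)$ is the optimal value of a tilted problem, then $\omega_\phi$ is large when two distant points are nearly tied for the minimum.

Following [6], we recenter at an average of past plays. On an epoch of $n$ rounds with center $c$, a parameter-free algorithm has regret $\tilde O(LB+L\sqrt n\|c-u\|)$ against $u$. We therefore want the average play $\bar w$ to be close to $u$ unless there is a near tie. For stochastic losses this follows from Jensen's inequality. For arbitrary losses it does not, since $\sum_t\ell_t(\bar w)$ can be far larger than $\sum_t\ell_t(w_t)$.

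We avoid evaluating any loss at $\bar w$. Instead we introduce an offline problem over *paths* $(u_t)$, with a penalty on roughness. Both the comparator and the learner's trajectory are feasible for it, and a tilt acts on a path only through its mean. Our algorithm competes with every path and also earns negative regret in proportion to its own roughness. So either the learner is far enough ahead to pay for a poor center, or both paths are nearly optimal. In the second case, $\omega$ controls the distance between their means.

Each epoch thus contributes one convex function of $v$. A weighted average of these functions defines the dominating i.i.d. problem.

## 3 DYADICMOMENTUM

Epoch $m\ge1$ consists of the $n=2^m$ rounds $E=E_m=\{2^m-1,\dots,2^{m+1}-2\}$. Let $\mathcal D$ contain $E$, its halves, their halves, and so on down to single rounds. For vectors $z=(z_t)_{t\in E}$, write $z_J=\sum_{t\in J}z_t$ and define the *energy*

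$$Q(z)=\|z_E\|^2+\frac1m\sum_{J\in\mathcal D\setminus\{E\}}\|z_J\|^2=\sum_{s,t\in E}k(s,t)\,z_s\cdot z_t,$$

where $k(s,t)=1+\frac1m\#\{J\in\mathcal D\setminus\{E\}:s,t\in J\}$. Note that $\sqrt Q$ is a norm, $1\le k\le2$, and $k(t,t)=2$.

The algorithm is gradient descent with weights $k$, which favor recent gradients. Its step size doubles when the energy grows quickly and halves otherwise.

---

**Algorithm 1** DYADICMOMENTUM

**Initialize:** $c\leftarrow0$, $H\leftarrow H_0$. **For** $m=1,2,\dots$:

1. Set $p\leftarrow\lceil 2^m/m\rceil$, $\beta\leftarrow1$, $I\leftarrow\emptyset$.
2. **For** $t\in E_m$:
   - Set $x_t\leftarrow c-\frac{\beta B}{Hp}\sum_{s\in I}k(s,t)z_s$.
   - Play the projection $w_t$ of $x_t$ onto $W$, and receive $g_t$.
   - **If** $\|g_t\|>H$: set $z_t\leftarrow0$, $H\leftarrow2\|g_t\|$, $\beta\leftarrow1$, $I\leftarrow\emptyset$, and go to the next round.
   - Let $e_t$ be the unit vector along $x_t-w_t$, or $0$ if $x_t=w_t$.
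   - Set $z_t\leftarrow g_t-\min(0,g_t\cdot e_t)e_t$ and $I\leftarrow I\cup\{t\}$.
   - **If** $Q(z1_I)>16H^2p$: set $\beta\leftarrow2\beta$, $I\leftarrow\emptyset$.
   - **Else if** $|I|=p$: set $\beta\leftarrow\beta/2$, $I\leftarrow\emptyset$.
3. Set $c\leftarrow2^{-m}\sum_{t\in E_m}w_t$.

---

The step-size rule is a variant of reward doubling [18], and the surrogate $z_t$ comes from [7, 19]. Dyadic features were used for dynamic regret in [20, 21]. What we add is a bound on the roughness of the learner's own path, together with its use in the path problem.

### 3.1 Regret Analysis

For a path $u=(u_t)_{t\in E}$, let $\bar u_J$ be its mean on $J$, and put $\bar u=\bar u_E$. Its *roughness* $\rho(u)$ is the seminorm given by

$$\rho(u)^2=\sum_{J\in\mathcal D}\operatorname{Var}_J(u),\qquad \operatorname{Var}_J(u)=\frac1{|J|}\sum_{t\in J}\|u_t-\bar u_J\|^2 .$$

Set $A_m=43G\sqrt{m2^m}$, $C_m=1700\kappa m^2$ and $\epsilon_m=4C_mA_m/2^m$. The path problem is

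$$P_m^v(u)=\sum_{t\in E_m}\ell_t^v(u_t)+A_m\sqrt{2m}\,\rho(u),\qquad \phi_m(v)=-2^{-m}\min_{u\in W^{E_m}}P_m^v(u).$$

The function $\phi_m$ is a maximum of affine functions with slopes $-\bar u\in-W$. It does not depend on the plays.

The analysis has four steps:

1. Every doubling of $\beta$ earns a gain. Gains are bounded, so the total energy is at most $A_m^2$.
2. Energy is dual to roughness, so the learner competes with the minimum of $P_m^v$.
3. The penalty on the learner's own path is at most $C_m$ times its gain.
4. Together these control the distance from the next center to the comparator, and the distances telescope across epochs.

Appendix B carries out these steps and proves the following.

**Theorem 1.** *For every sequence of losses, every $\|v\|\le L$ and every $T\in E_M$,*

$$R_T(v)\le140\,GBM+\sum_{m<M}\frac{2^{m+1}}{C_m}\,\omega_{\phi_m}(v,\epsilon_m).\tag{1}$$

*Moreover, if $c_m$ is the center of epoch $m$, then the regret against any $u\in W$ on any initial segment of that epoch is at most*

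$$9GB+A_m\|c_m-u\|.\tag{2}$$

Summing (2), which holds for every realized sequence, gives a worst-case guarantee.

**Corollary 2.** *$R_T(v)=O(LB\sqrt{T\log(2T)})$, even for adaptively chosen losses.*

### 3.2 Efficient Implementation

The vector $y_t=\sum_{s\in I}k(s,t)z_s$ is a combination of $m+1$ running sums, one for each dyadic interval containing $t$. Adding $t$ to $I$ increases the energy by $2z_t\cdot y_t+2\|z_t\|^2$. The algorithm therefore stores $O(d\log T)$ numbers, and each round takes $O(d\log T)$ operations and one projection.

## 4 Domination by a Stochastic Problem

Let $\xi_1,\xi_2,\dots$ be independent and uniform on $\{\pm L/\sqrt d\}^d$, and let $\bar\xi_k$ be the mean of the first $k$.

**Definition 3.** *A convex $\phi:\mathbb R^d\to\mathbb R$ is admissible if all its subgradients lie in $-W$. Its i.i.d. problem has the $3L$-Lipschitz losses $f(w)+\xi_t\cdot w$, where*

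$$f(w)=\max_{\|y\|\le2L}\,[-y\cdot w-\phi(y)].$$

*We write $\mathcal V_k^\phi(v)=k\,(\mathbb E\phi(v+\bar\xi_k)-\phi(v))$ and $\mathcal V^\phi_0=0$.*

Admissibility is equivalent to $\phi(v+h)-\phi(v)\le\max_{w\in W}(-h\cdot w)$ for all $v$ and $h$, so it is preserved by averaging. The quantity $\mathcal V_k^\phi$ is nonnegative and linear in $\phi$.

**Proposition 4.** *Let $\phi$ be admissible, $\|v\|\le L$ and $k\ge1$. On the i.i.d. problem tilted by $v$, the least expected regret after $k$ rounds, over all algorithms including those given $f$, $v$ and full information, is $\mathcal V_k^\phi(v)$. Moreover,*

$$\mathcal V_k^\phi(v)\ge\frac k2\,\omega_\phi\!\left(v,\frac L{\sqrt{3dk}}\right).\tag{3}$$

*Proof.* For $\|y\|\le2L$ we have $f(w)+y\cdot w\ge-\phi(y)$, with equality when $-w\in\partial\phi(y)$. Hence $\min_W[f(w)+y\cdot w]=-\phi(y)$. The best total loss in hindsight is therefore $-k\phi(v+\bar\xi_k)$. Since $w_t$ is independent of $\xi_t$, the learner's expected loss is at least $-k\phi(v)$, and a constant play attains this.

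For (3), take $\|h\|\le L/\sqrt{3dk}$ and subgradients $a,a'$ of $\phi$ at $v+h,v-h$. Bound $\phi$ below by the maximum of the two supporting affine functions. We use $\max(x,y)=\frac12(x+y+|x-y|)$, and $\mathbb E|b+X|\ge\mathbb E|X|$ for symmetric $X$, to get

$$2\,\mathbb E\phi(v+\bar\xi_k)\ge\phi(v+h)+\phi(v-h)-(a-a')\cdot h+\mathbb E|(a-a')\cdot\bar\xi_k|.$$

By Khintchine's inequality (A1), the last term is at least $\|a-a'\|\|h\|$. ∎

**Theorem 5.** *For every oblivious adversary with $L$-Lipschitz losses there is one admissible $\phi$ such that, for all $T$ and all $\|v\|\le L$,* DYADICMOMENTUM *satisfies*

$$\mathbb ER_T(v)\le c_0\,\kappa\, d\,\log^6(2T)\Big(LB+\max_{k\le T}\mathcal V_k^\phi(v)\Big).$$

*Here $c_0$ is an absolute constant, and the expectation is over the adversary's randomness, if any.*

*Proof.* Define the admissible function

$$\phi(v)=\sum_{m\ge1}\frac{\mathbb E[\phi_m(v)-\phi_m(0)]}{m(m+1)}.$$

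By linearity and nonnegativity, $\mathbb E\mathcal V_k^{\phi_m}\le m(m+1)\mathcal V_k^\phi$.

Let $k_m=\lfloor L^2/(3d\epsilon_m^2)\rfloor$, which is at most $2^m$. We claim that

$$\omega_{\phi_m}(v,\epsilon_m)\le\frac{12d\epsilon_m^2}{L^2}\left(LB+\mathcal V_{k_m}^{\phi_m}(v)\right).$$

If $k_m\ge1$, this follows from (3) and $k_m\ge L^2/(6d\epsilon_m^2)$. If $k_m=0$, it follows from $\omega_{\phi_m}(v,\epsilon_m)\le B\epsilon_m$ and $\epsilon_m>L/\sqrt{3d}$.

Now $2^m\epsilon_m^2/(C_mL^2)=O(\kappa m^3)$, and $k_m\le T$ for $m<M$. So the $m$th term of the sum in (1) has expectation at most $O(\kappa dm^5)(LB+\max_{k\le T}\mathcal V^\phi_k(v))$. Sum over $m<M\le\log_2(T+1)$. ∎

## 5 The Dimension of Hard Tilts

In this section, constants may depend on everything except the horizon and the scale $\epsilon$.

**Definition 6.** *A nonempty bounded set $V\subset\mathbb R^d$ is $\gamma$-hard if some oblivious adversary makes $\mathbb ER_T(v)$ have exponent at least $\gamma$ for every $v\in V$ and every algorithm, even one given $v$ and full information. The supremum of such $\gamma$ is $h(V)$.*

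For a Lipschitz convex $\phi$, let $\gamma_\phi(v)\in[0,1/2]$ be the exponent of the sequence $k\,\omega_\phi(v,k^{-1/2})$.

**Corollary 7.** *Suppose $W$ has an interior, and let $V$ be nonempty and bounded. Each of the following is equivalent to $V$ being $\gamma$-hard:*

1. *Some oblivious adversary forces exponent at least $\gamma$ throughout $V$ against* DYADICMOMENTUM.
2. *Some Lipschitz convex $\phi$ has $\gamma_\phi\ge\gamma$ throughout $V$.*
3. *Some i.i.d. adversary forces exponent at least $\gamma$ throughout $V$ against every algorithm.*

*The implication from 1 to 2 does not need an interior.*

*Proof.* For admissible $\phi$, the exponent of $\mathcal V_k^\phi(v)$ is $\gamma_\phi(v)$. One direction follows from (3) and the monotonicity of $\omega_\phi$ in $\epsilon$. For the other, symmetry and Hoeffding's inequality (A1) give

$$\mathcal V_k^\phi(v)\le\tfrac k2\,\mathbb E\,\omega_\phi(v,\|\bar\xi_k\|)\le\tfrac k2\,\omega_\phi(v,k^{-1/2}\log k)+o(1).$$

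Take $L$ large enough to cover $V$. Then Theorem 5 shows that 1 implies 2. If $w_0$ is interior to $W$ and $\lambda>0$ is small, then $\lambda\phi(v)-w_0\cdot v$ is admissible and has the same exponents as $\phi$. So 2 implies 3 by Proposition 4. Finally, 3 implies hardness, which implies 1. ∎

The remaining questions concern convex functions alone.

**Lemma 8.** *Let $\phi,\psi_1,\psi_2,\dots$ be Lipschitz and convex.*

1. *If $\|v-v'\|\le\epsilon$, then $\omega_\phi(v,\epsilon)\le2\omega_\phi(v',2\epsilon)$.*
2. *Suppose $v$ has independent coordinates, each lying in any given interval of length $r$ with probability $O(r^\theta)$. Then $\mathbb E\,\omega_\phi(v,\epsilon)=O(\epsilon^{1+\theta})$.*
3. *Some Lipschitz convex $\psi$ has $\gamma_\psi\ge\sup_j\gamma_{\psi_j}$ everywhere.*

*Proof.* For 1, subtract a supporting affine function so that $\phi\ge0=\phi(v')$. Then each of $\phi(v\pm h)$ is at most $\omega_\phi(v',2\epsilon)$.

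For 2, let $\delta=\sqrt d\,\epsilon$, and let $D_i$ be the second difference of $\phi$ at $v$ with step $\delta$ along coordinate $i$. The ball of radius $\epsilon$ lies in the convex hull of these $2d$ steps. Subtracting a supporting affine function at $v$ therefore shows that $\omega_\phi(v,\epsilon)\le2\sum_iD_i$.

Fix all coordinates but the $i$th. The second derivative of $\phi$ along that line is a measure $\nu$ of mass at most twice the Lipschitz constant, and $D_i\le\delta\,\nu([v_i-\delta,v_i+\delta])$. By Fubini's theorem, $\mathbb ED_i=O(\delta^{1+\theta})$.

For 3, take $\psi=\sum_j\lambda_j(\psi_j-\psi_j(0))$ with sufficiently small $\lambda_j>0$. Second differences of convex functions are nonnegative, so $\omega_\psi\ge\lambda_j\omega_{\psi_j}$. ∎

When $W$ has an interior, part 3 and Corollary 7 show that the supremum defining $h(V)$ is attained.

**Theorem 9.** *For every oblivious adversary and every $0<\gamma\le1/2$, the tilts at which the expected regret of* DYADICMOMENTUM *has exponent at least $\gamma$ form a set of dimension at most $d-2\gamma$.*

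*Proof.* It suffices to treat the part $V$ of this set inside one cube. By Corollary 7, some $\phi$ has $\gamma_\phi\ge\gamma$ on $V$. Fix $0<\gamma'<\gamma$. For $\epsilon=2^{-j}$, let $U_j$ be the set of points of the cube with $\omega_\phi(v,\epsilon)\ge\epsilon^{2-2\gamma'}$. Each point of $V$ lies in infinitely many $U_j$.

Take a maximal $2\epsilon$-separated subset of $U_j$, with $N_j$ points. The open $\epsilon$-balls around these points are disjoint. On them, $\omega_\phi(\cdot,2\epsilon)\ge\frac12\epsilon^{2-2\gamma'}$ by Lemma 8(1). By Lemma 8(2) with $\theta=1$, the integral of $\omega_\phi(\cdot,2\epsilon)$ over a fixed larger cube is $O(\epsilon^2)$. Hence $N_j=O(\epsilon^{2\gamma'-d})$.

The set $U_j$ is covered by $N_j$ balls of radius $2^{1-j}$, and $\sum_jN_j2^{-js}<\infty$ for every $s>d-2\gamma'$. Every tail of this family of balls covers $V$, so $\dim V\le d-2\gamma'$. Let $\gamma'$ increase to $\gamma$. ∎

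For the converse, we divide a cube among the tilts that we wish to make hard, and make each tilted problem flat on its own share.

**Theorem 10.** *Suppose $W$ has an interior. Every nonempty bounded $V\subset\mathbb R^d$ satisfies*

$$\frac12\left(1-\frac{\dim V}d\right)\le h(V)\le\frac12\min(1,\,d-\dim V).\tag{4}$$

*In particular, $h(V)>0$ if and only if $\dim V<d$. For nonempty compact sets $V_i\subset\mathbb R$,*

$$h(V_1\times\dots\times V_d)=\tfrac12\left(1-\min_i\dim V_i\right).\tag{5}$$

*Proof.* The upper bound in (4) follows from Corollary 2 and Theorem 9.

For the lower bound, first take distinct points $q_1,\dots,q_N$ and the offsets $b_i$ given by (A2). Define

$$\psi(v)=\max_{w\in[0,1]^d}\Big[v\cdot w-\max_i(q_i\cdot w-b_i)\Big].$$

This function is convex and $\sqrt d$-Lipschitz. At $v=q_i$, every point of the $i$th cell is a maximizer, and hence a subgradient. The cell has volume $1/N$, so its diameter is at least $N^{-1/d}$. Thus $\omega_\psi(q_i,\epsilon)\ge\epsilon N^{-1/d}$ for all $i$ and $\epsilon$.

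Now let $s>\dim V$ and take the balls given by (A3). For $j\ge0$, at most $2^{(j+1)s}$ of them have radius in $(2^{-j-1},2^{-j}]$. Let $\psi_j$ be the function just constructed from their centers, or zero if there are none. Put

$$\phi=\sum_{j\ge0}(j+1)^{-2}(\psi_j-\psi_j(0)).$$

Each $v\in V$ is within $2^{-j}$ of a center of the $j$th group for infinitely many $j$. For those $j$, Lemma 8(1) gives

$$\omega_\phi(v,2^{1-j})\ge(j+1)^{-2}\,2^{-(j+1)(1+s/d)}.$$

So $\gamma_\phi(v)\ge\frac12(1-s/d)$. Apply Corollary 7 and let $s$ decrease to $\dim V$.

The lower bound in (5) follows by applying the one-dimensional construction to a single coordinate. For the upper bound, we may assume $\min_i\dim V_i>0$. Take $0<\theta<\min_i\dim V_i$, and draw $v$ from a product of the measures given by (A4). For any Lipschitz convex $\phi$, Lemma 8(2), Markov's inequality and the Borel–Cantelli lemma show that almost surely

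$$\omega_\phi(v,2^{-j})\le j^22^{-j(1+\theta)}\quad\text{for all large }j.$$

So some point of the product has $\gamma_\phi(v)\le(1-\theta)/2$. Apply Corollary 7 and let $\theta$ increase to $\min_i\dim V_i$. ∎

**Corollary 11.** *Suppose $W$ has an interior. For every $s\in[0,d]$, each bound in (4) is attained by a set of dimension $s$. Moreover, there is one i.i.d. adversary such that, for every algorithm and every $0<\gamma\le1/2$, the tilts with exponent at least $\gamma$ have dimension at least $d-2\gamma$.*

*Proof.* Use (5) and the sets $K_\theta$ from (A5). The lower bound is attained by $K_{s/d}^d$. The upper bound is attained by $K_{s-d+1}\times K_1^{d-1}$ if $s\ge d-1$, and by $K_0\times K_{s/(d-1)}^{d-1}$ otherwise.

For rational $a\in(0,1/2]$, the set $K_{1-2a}\times K_1^{d-1}$ is $a$-hard and has dimension $d-2a$. Combine the corresponding convex functions by Lemma 8(3), and form the i.i.d. problem as in Corollary 7. Then take the union of these sets over $a\ge\gamma$. ∎

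For example, a whole cube inside a hyperplane can be $\frac12$-hard. Yet there are Cantor dusts of arbitrarily small positive dimension that no oblivious adversary can make $\frac12$-hard.

## 6 Examples

The median example of [6] assumes i.i.d. data whose distribution has enough mass near the median. Our results apply to arbitrary data. Let $W=[0,1]$ and $\ell_t(w)=\max(w-Y_t,0)$, with $Y_t\in[0,1]$. The tilt $v=-q$ gives the pinball loss at level $q$, up to a term independent of $w$. The learner only needs the bit $1\{Y_t\le w_t\}$.

**Proposition 12.** *Let $0<\gamma\le1/2$. For every data sequence, the levels at which* DYADICMOMENTUM *has exponent at least $\gamma$ have dimension at most $1-2\gamma$. Conversely, if $V\subset(0,1)$ and $\dim V<1-2\gamma$, then some i.i.d. data force exponent at least $\gamma$ throughout $V$ against every algorithm.*

*Proof.* The first claim is Theorem 9. For the second, take the intervals given by (A3) with $s=1-2\gamma$, with centers $q_i$ and radii $r_i$. Put $\Psi(x)=\sum_{q_i<x}r_i^s$ and $Y_t=\Psi(U_t)$, where the $U_t$ are independent and uniform on $[0,1]$.

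Fix $q\in V$. For arbitrarily small $\epsilon$, the points $a=\Psi(q-\epsilon)$ and $a'=\Psi(q+\epsilon)$ satisfy $a'-a\ge\epsilon^s$. Between them, the mean tilted loss attains its minimum and has slope in $[-\epsilon,\epsilon]$. So its excesses at $a$ and $a'$ sum to at most $\epsilon(a'-a)$.

The ratio $(\ell_t(a')-\ell_t(a))/(a'-a)$ lies in $[0,1]$, and equals $1\{U_t\le q\}$ unless $|U_t-q|\le\epsilon$. By the central limit theorem, $\mathbb E|\mathrm{Bin}(k,q)-kq|\ge c_q\sqrt k$ for some $c_q>0$ and all large $k$. Comparing any learner with the better of $a$ and $a'$ gives

$$\mathbb ER_k(-q)\ge\tfrac12(a'-a)\,(c_q\sqrt k-3\epsilon k).$$

At $k=\lfloor(c_q/(6\epsilon))^2\rfloor$, this is $\Omega(\epsilon^{s-1})=\Omega(k^\gamma)$. ∎

The algorithm also has fast rates under familiar conditions, with no tilt.

**Proposition 13.** *Let $v=0$ and $T\ge2$. If every loss is $\mu$-strongly convex, then*

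$$R_T(0)=O(LB\log T+\kappa L^2\log^4T/\mu).$$

*If instead the losses are i.i.d. with mean $\ell$, and $\ell(w)-\ell(w^\star)\ge\frac\mu2\|w-w^\star\|^2$ on $W$, then the expected regret against $w^\star$ is $O(LB\log T+L^2\log^2T/\mu)$.*

*Proof.* In the first case $P_m^0$ is $\mu$-strongly convex. A path whose mean is at distance $r$ from that of the optimal path thus has excess at least $2^m\mu r^2/2$. This gives $\omega_{\phi_m}(0,\epsilon)\le\epsilon^2/\mu$, and we apply (1).

In the second case, let $r_m$ be the expected regret against $w^\star$ in epoch $m$, up to time $T$. For a completed epoch, Jensen's inequality gives $\mathbb E\|c_{m+1}-w^\star\|^2\le2r_m/(\mu2^m)$. Then (2) yields

$$r_{m+1}\le9GB+\frac{r_m}2+\frac{A_{m+1}^2}{\mu2^m}.$$

Hence $r_m=O(LB+mL^2/\mu)$, and we sum over $m$. ∎

## 7 Conclusions and Open Problems

On a compact convex domain with an interior, oblivious adversaries and i.i.d. losses can force the same regret exponents on the same bounded sets of tilts. These sets are also the same whether the learner has full information or runs DYADICMOMENTUM. Hausdorff dimension decides which sets can be polynomially hard, and it gives the sharp range of their exponents.

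Several questions remain. We do not know the best powers of $d$ and $\log T$ in Theorem 5, or whether $\kappa$ can be removed without knowing $L$. Our constants are also too large for the bounds to be informative at practical horizons. For $d\ge2$, dimension alone does not determine $h(V)$, and we have no geometric formula for general sets. Finally, our domination argument needs a bounded domain and losses that do not react to the plays.

## A Theorems from Literature

**(A1) Khintchine and Hoeffding.** If $S=\sum_i\pm a_i$ has independent uniform signs and $\sigma^2=\sum_ia_i^2$, then $\mathbb E|S|\ge\sigma/\sqrt3$ and $\Pr(|S|>x\sigma)\le2e^{-x^2/2}$.

**(A2) Cells of equal volume [22].** For distinct $q_1,\dots,q_N\in\mathbb R^d$, there are reals $b_1,\dots,b_N$ such that each cell $\{w\in[0,1]^d:q_i\cdot w-b_i=\max_j(q_j\cdot w-b_j)\}$ has volume $1/N$.

The remaining facts are standard; see [23].

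**(A3) Repeated covers.** If $\dim V<s$, there are open balls with radii $r_i$ and $\sum_ir_i^s\le1$ that cover every point of $V$ infinitely often. To see this, combine covers whose sums are at most $2^{-j}$, for $j\ge1$.

**(A4) Frostman's lemma.** If $K\subset\mathbb R$ is compact and $0<\theta<\dim K$, then some probability measure on $K$ gives mass $O(r^\theta)$ to every interval of length $r$.

**(A5) Cantor sets.** There are compact sets $K_\theta\subset[0,1]$, for $\theta\in[0,1]$, with $\dim(K_{\theta_1}\times\dots\times K_{\theta_j})=\theta_1+\dots+\theta_j$ for all $j\ge1$. One may take a point for $\theta=0$, the interval for $\theta=1$, and self-similar Cantor sets otherwise.

## B Proof of Theorem 1

Fix an epoch with center $c$, and drop the subscript $m$. Note that $2\le n/m\le p\le2n/m$.

A *phase* is the block of rounds between consecutive resets of $I$, including the round that causes the reset. A *run* is a maximal block of phases played with the same $H$. Successive values of $H$ more than double and lie in $[H_0,G]$, so they sum to at most $2G$.

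### B.1 Gain and Energy

We always have $\|z_t\|\le H$. In a round with $\|g_t\|\le H$, we also have

$$g_t\cdot(w_t-u)\le z_t\cdot(x_t-u)\qquad\text{for all }u\in W.\tag{6}$$

This is clear if $g_t\cdot e_t\ge0$. Otherwise $z_t\perp e_t$, so the right side equals $g_t\cdot(w_t-u)-(g_t\cdot e_t)\,e_t\cdot(w_t-u)$. Here $e_t\cdot(w_t-u)\ge0$ because $w_t$ is a projection.

**Lemma 14.** *Consider a run, or an initial segment of one, and let $b$ be the sum of $\beta$ over its phases. Then*

$$\sum_t z_t\cdot(x_t-c)\le HB(4-b).\tag{7}$$

*There are at most $3m$ phases, and every initial segment $I$ of a phase has $Q(z1_I)\le25H^2p$.*

*Proof.* Before the last round of a phase, $\sqrt Q\le4H\sqrt p$. One round adds at most $\sqrt2H\le H\sqrt p$ to this norm. This proves the last claim.

On a phase $I$, put $\eta=\beta B/(Hp)$. Since $k(t,t)=2$,

$$\sum_{t\in I}z_t\cdot(x_t-c)=\eta\sum_{t\in I}\|z_t\|^2-\frac\eta2Q(z1_I).$$

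This is always at most $\beta HB$, and it is at most $-7\beta HB$ if the phase ends in a doubling. Let $\beta'=2\beta$ in that case and $\beta'=\beta/2$ otherwise. In both cases the sum is at most $HB(4(\beta-\beta')-\beta)$. Telescoping from $\beta=1$ gives (7).

Each term on the left of (7) is at least $-HB$, either by (6) or because $z_t=0$. So $b\le n+4<2^{m+2}$, and the last phase has $\beta\le2^{m+1}$. Each halving uses $p\ge n/m$ rounds, so at most $m-1$ halvings precede the last phase. Hence at most $2m$ doublings precede it, for a total of at most $3m$ phases. ∎

### B.2 Roughness

**Lemma 15.** *For all sequences $z$ and $u$ on $E$,*

$$\sum_{t\in E}z_t\cdot(c-u_t)\le\sqrt{Q(z)}\left(\|c-\bar u\|+\sqrt{2m}\,\rho(u)\right).$$

*Proof.* Let $\hat J$ be the parent of $J$. Telescoping down the dyadic tree, the left side equals

$$z_E\cdot(c-\bar u)+\sum_{J\ne E}z_J\cdot(\bar u_{\hat J}-\bar u_J).$$

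By the bias-variance decomposition, the two children $J$ of any $K$ satisfy $\sum_J\|\bar u_K-\bar u_J\|^2\le2\operatorname{Var}_K(u)$. Now apply Cauchy–Schwarz, using $\|z_E\|^2\le Q(z)$ and $\sum_{J\ne E}\|z_J\|^2\le mQ(z)$. ∎

**Lemma 16.** *For a phase $I$, let $y_t=\sum_{s\in I,\,s<t}k(s,t)z_s$ for $t\in I$, and $y_t=0$ elsewhere in $E$. Then $\rho(y)\le27H\sqrt{mp}$.*

*Proof.* Put $\theta^2=25H^2p$, and regard $z$ as zero outside $I$. Cauchy–Schwarz and Lemma 14 give $\|y_t\|^2\le2Q(z1_{\{s<t\}})\le2\theta^2$. At most $2m$ dyadic intervals meet $I$ without being contained in it. They contribute at most $4m\theta^2$ to $\rho(y)^2$.

Now let $J\subseteq I$ be dyadic. For $s\notin J$, the weight $k(s,t)$ is constant over $t\in J$. For $s<t$ in $J$, let $K$ be the smallest dyadic interval containing both. Then $s$ lies in its left half $K^-$, and $t$ lies in its right half $K^+$. The weight $k(s,t)=k_K\le2$ depends only on $K$. Therefore, on $J$,

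$$y_t=\text{constant}+\sum_{K\subseteq J,\ |K|\ge2}k_K\,z_{K^-}\,1_{K^+}(t).$$

Group the terms by $|K|=2^{-i}|J|$, and let $S_{J,i}$ be the sum of $\|z_{K^-}\|^2$ over group $i$. Within a group the supports are disjoint, and each occupies a fraction $2^{-i-1}$ of $J$. So group $i$ has mean square at most $2^{1-i}S_{J,i}$ on $J$.

Let $\lambda=\sum_{i\ge0}2^{-i/2}=2+\sqrt2$. The triangle and Cauchy–Schwarz inequalities give

$$\operatorname{Var}_J(y)\le2\Big(\sum_i2^{-i/2}\sqrt{S_{J,i}}\Big)^2\le2\lambda\sum_i2^{-i/2}S_{J,i}.$$

Each $K$ has at most one ancestor $i$ levels above it. Summing over $J\subseteq I$ thus gives at most $2\lambda^2mQ(z)\le24m\theta^2$. Altogether $\rho(y)^2\le28m\theta^2\le27^2H^2mp$. ∎

### B.3 Competing with Paths

**Lemma 17.** *For each completed epoch there is a $\Gamma\ge0$ such that, for all $u\in W^E$,*

$$\sum_{t\in E}\ell_t^v(w_t)+\Gamma\le P^v(u)+9GB+A\|c-\bar u\|,\tag{8}$$

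$$A\sqrt{2m}\,\rho(w)\le C\,\Gamma.\tag{9}$$

*Bound (2) also holds.*

*Proof.* Let $b$ be the sum of $\beta$ over all phases of the epoch, and put $\Gamma=H_0Bb$.

A round with $\|g_t\|>H$ has regret at most $B/2$ times the new value of $H$. Together such rounds cost at most $GB$. Convexity and (6) therefore give

$$\sum_{t\in E}\big(\ell_t^v(w_t)-\ell_t^v(u_t)\big)\le GB+\sum_{t\in E}z_t\cdot(x_t-c)+\sum_{t\in E}z_t\cdot(c-u_t).$$

By (7), the first sum on the right is at most $8GB-\Gamma$. Lemma 14 and the triangle inequality give

$$\sqrt{Q(z)}\le\sum_{\text{runs}}15mH\sqrt p\le30G\sqrt{2mn}\le A.$$

Lemma 15 now proves (8). The same argument with a constant path, and with $z$ set to zero after an initial segment, proves (2).

For (9), note that $\operatorname{Var}_J(u)=\frac1{2|J|^2}\sum_{s,t\in J}\|u_s-u_t\|^2$. Projection does not increase distances, so $\rho(w)\le\rho(x)$. The path $x-c$ is the sum over phases of $-\frac{\beta B}{Hp}y$, with $y$ as in Lemma 16. Hence

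$$\rho(w)\le27Bb\sqrt{m/p}\le27Bb\,m/\sqrt n.$$

Multiplying by $A\sqrt{2m}$ gives at most $43\cdot27\sqrt2\,m^2GBb\le C\Gamma$. ∎

### B.4 Telescoping over Epochs

Let $u^\star$ minimize $P^v$, and write $\Delta(u)=P^v(u)-P^v(u^\star)\ge0$. Here $\phi=\phi_m$, and we abbreviate $\omega=\omega_\phi(v,\epsilon)$.

Every path $u$ satisfies $n\phi(v+h)\ge n\phi(v)-\Delta(u)-nh\cdot\bar u$. Apply this to two paths $u,u'$ with opposite choices of $h$. Since $n\epsilon=4CA$, we obtain

$$4CA\,\|\bar u-\bar u'\|\le n\omega+\Delta(u)+\Delta(u').\tag{10}$$

Put

$$S=\sum_{t\in E}\ell_t^v(w_t)-P^v(u^\star),\qquad D=9GB+A\|c-\bar u^\star\|.$$

By (8), $\Gamma\le D-S$. Then (9) gives $\Delta(w)\le S+C\Gamma\le CD-(C-1)S$. As $C\ge2$,

$$S\le2D-\Delta(w)/C.\tag{11}$$

Now fix a comparator $a\in W$, viewed as a constant path. It has zero roughness, so the regret against it in this epoch is $S-\Delta(a)$. Applying (10) to the pairs $(w,a)$ and $(u^\star,a)$ gives

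$$4A\|\bar w-a\|+4A\|\bar u^\star-a\|\le\frac{2n\omega}C+\frac{\Delta(w)}C+\Delta(a).$$

Combine this with (11) and $\|c-\bar u^\star\|\le\|c-a\|+\|\bar u^\star-a\|$. Since $\bar w=c_{m+1}$ and $A_{m+1}\le2A_m$, the regret against $a$ in epoch $m$ is at most

$$18GB+2A_m\|c_m-a\|-2A_{m+1}\|c_{m+1}-a\|+\frac{2^{m+1}}{C_m}\,\omega_{\phi_m}(v,\epsilon_m).$$

Sum over $m<M$, and use (2) for epoch $M$. The distance terms telescope to at most $2A_1B\le122GB$. This proves (1) and completes the proof of Theorem 1. ∎
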